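# Which prophets need to know when the end is near?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller assigns actions to i.i.d. arrivals of finitely many types and pays a piecewise-linear function of the final action counts. Banerjee and Freund proved that the expected loss against the hindsight optimum is bounded if this function comes from a linear program and the horizon $T$ is announced $T^{1/2+\epsilon}$ periods ahead. They showed by example that either hypothesis can matter. We determine when each one does.

With the announcement, the optimal loss of every instance, convex or not, is $O(1)$ or $\Theta(\sqrt T)$, and we give the exact criterion. Without it, and under a regularity condition that holds for generic costs, there are exactly four rates: $O(1)$, $\Theta(\log T)$, $\Theta(T^{1/6})$ and $\Theta(\sqrt T)$. The rate is set by the codimension at which optimal solutions can no longer be chosen stably. Without regularity, infinitely many rates occur. For convex objectives no condition is needed, and only the two extreme rates occur. In particular, online stochastic bin packing admits bounded loss with an unknown horizon if and only if its configuration LP has a unique dual solution.

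## 1 INTRODUCTION

Many online decision problems have a common structure. Requests of finitely many types arrive i.i.d. from an unknown distribution $p$. Each must be given an action at once, and the final cost depends only on how often each action was used. Bin packing, network revenue management and payment routing are examples. The *loss* of a policy is its expected cost in excess of that of a prophet who sees all $T$ arrivals in advance. The loss is *uniform* if it is bounded in $T$.

Banerjee and Freund [BF] asked when such problems with *exchangeable actions* admit uniform loss. They proved that two hypotheses together suffice:

(i) the objective comes from a linear program, so that optimal plans are Lipschitz-stable in the arrival counts;

(ii) the controller gets a *heads-up*, that is, it learns $T$ at least $T^{1/2+\epsilon}$ periods before the end.

For each hypothesis they gave an instance that violates it and has loss $\Omega(\sqrt T)$. This leaves open which instances need either hypothesis, and whether any rate lies between $1$ and $\sqrt T$. We answer these questions for piecewise-linear objectives. These need not be convex, so they include costs that involve a choice among tariffs or contracts.

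**An exact criterion with a heads-up.** Call an optimal plan for $p$ an *anchor* if every nearby arrival vector has an optimal plan near it. If an anchor exists, a heads-up gives uniform loss. Otherwise the loss is $\Theta(\sqrt T)$ even when $T$ and $p$ are known (Theorem 2.3). This is much weaker than Lipschitz stability, since optimal plans may jump at arrival vectors arbitrarily close to $p$.

**Four rates without a heads-up.** We attach to each instance an *index*, the smallest codimension in which optimal plans cannot be chosen stably. For regular instances (Assumption 1), the optimal loss is as follows (Theorem 2.4).

| Instance | With a heads-up | Without |
|---|---|---|
| No anchor | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| Anchor, index 0 | $O(1)$ | $\Theta(\sqrt T)$ |
| Index 1 | $O(1)$ | $\Theta(T^{1/6})$ |
| Index 2 | $O(1)$ | $\Theta(\log T)$ |
| Index at least 3 | $O(1)$ | $O(1)$ |

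Our policies do not know $p$. Our lower bounds hold for policies that do.

**Example 1.1.** Types $0,1,\dots,m$ are equally likely, with counts $N_i$. Put $w_i=N_i-(N_1+\dots+N_m)/m$. Only type 0 involves a choice, between two actions with counts $x_+$ and $x_-$. The controller pays the cheapest of $m$ tariffs:
$$f=\min_{1\le i\le m}\big\{w_i^++|x_+-x_--i\,w_0|\big\}.$$
With a heads-up the loss is uniform. Without one, it is $\Theta(T^{1/6})$ for two tariffs, $\Theta(\log T)$ for three, and $O(1)$ for four or more.

Informally, a change of tariff takes about $\sqrt T$ periods, and ending during one costs about $\sqrt T$. So the loss at an unknown horizon is about the number of changes. With two tariffs, the controller must change whenever a one-dimensional random walk changes sign. A tolerance band of width $b$ gives loss $\sqrt T/b+b^2/\sqrt T$, whose minimum has order $T^{1/6}$. With three tariffs, changes are forced by the winding of a planar walk, which gives $\log T$. With more tariffs, the walk rarely comes close enough to the origin to matter.

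**Convex objectives and bin packing.** For a convex objective, a heads-up is unnecessary exactly when the actions used by optimal plans for $p$ suffice to solve all nearby problems. Otherwise its absence costs $\Theta(\sqrt T)$ (Theorem 2.5). For bin packing the criterion becomes uniqueness of the dual solution, and the lower bound covers all online packing algorithms (Theorem 2.6).

**Example 1.2.** In Example 1.1 of [BF], bins have size 10, and sizes $1,3,4,5,8$ have probabilities $\frac14,\frac14,\frac18,\frac14,\frac18$. Both $(.1,.3,.4,.5,.8)$ and $(0,.3,.4,.5,1)$ are optimal dual solutions. So the $\sqrt T$ loss of earlier algorithms on this instance is unavoidable for every algorithm that does not know the horizon.

### 1.1 Related Work

*Known horizon.* Uniform loss for linear allocation problems is due to Jasin and Kumar (2012) under nondegeneracy. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtained it without that assumption. Li and Zhang (2026) attain it with a first-order policy and an unknown distribution. These results concern linear programs. Appendix C of [BF] allows other objectives but keeps Lipschitz stability.

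*Unknown horizon.* Kerimov et al. (2024), Gupta (2024) and Wei et al. (2023) obtain bounded loss at all times for linear matching problems in general position. Lower bounds of order $\sqrt T$ are known for particular degenerate instances, and our Lemma 4.2 abstracts the argument of [BF, Proposition 2]. We know of no earlier exact criterion in the exchangeable-action model, or of intermediate rates in it.

*Bin packing.* Courcoubetis and Weber (1986) classified distributions by their optimal *waste*. Csirik et al. (2006) and Gupta and Radovanović (2020) achieve loss $O(\sqrt T)$ without knowing the horizon. The positive half of Theorem 2.6 is essentially known when $p$ is given (Gupta 2024). The main new part is the converse for every distribution.

*Techniques.* Our stable branches are a hereditary analogue of essential components (Kinoshita 1952). The cube-root band in Example 1.1 is familiar from models of hysteresis (Dixit 1991). Lemma 3.2 combines lazy resampling (Geulen et al. 2010) with intertwining (Diaconis and Fill 1990). The form of our main result resembles the classification of partial monitoring games (Bartók et al. 2014), though the mechanism is different.

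## 2 PRELIMINARIES

We write $|\cdot|$ for the $\ell_1$ norm. The letters $c$ and $K$ denote positive constants that may depend on the instance and change from line to line. Throughout, $T$ is large. We do not optimize constants or running times.

**Arrivals.** Types $\theta_t\in\{1,\dots,k\}$ are i.i.d. with law $p$, and every $p_\theta>0$. Let $N_t$ be the vector of counts after $t$ periods, and put
$$W_t=N_t-tp,\qquad \omega_t=1+|W_t|/\sqrt t,\qquad \Delta_{u,t}=\max_{u\le r\le t}|W_r-W_u|.$$
We use three standard facts.

* **(W1)** (Hoeffding.) We have $\mathbb E\Delta_{u,t}^j\le K_j(t-u)^{j/2}$. For fixed $K$ and $c$, also $\mathbb E\max_{u\le T}\{K|W_T-W_u|-c(T-u)\}=O(1)$.
* **(W2)** (Donsker.) Fix a tolerance and a continuous path from the origin in the hyperplane $\sum_\theta w_\theta=0$. Over $L$ periods, the increments of $W/\sqrt L$ follow the path within the tolerance with probability bounded below for large $L$. The bound is uniform over segments of bounded length.
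* **(W3)** (Stirling and Pinsker.) We have $\mathbb P[N_t=N]\le Kt^{-(k-1)/2}e^{-c|N-tp|^2/t}$. For possible values $N$ with $|N-tp|\le R\sqrt t$, also $\mathbb P[N_t=N]\ge c_Rt^{-(k-1)/2}$.

**Actions and objective.** Each type has its own finite action set $\mathcal A_\theta$, with $n$ actions in all. For $x\in\mathbb R^n_+$ let $(Mx)_\theta=\sum_{a\in\mathcal A_\theta}x_a$. A *plan for* $N$ is an $x\ge0$ with $Mx=N$. It *uses* the actions in its support.

The objective $f:\mathbb R_+^n\to\mathbb R$ is continuous, piecewise linear with finitely many pieces, and positively homogeneous. Homogeneity loses nothing: a continuous piecewise-affine function is a max–min of affine functions, and deleting their constant terms changes it by $O(1)$. The objectives in Section 2 of [BF] are convex functions of this kind.

**Benchmark.** Let $\mathrm{OPT}(N)$ be the minimum of $f$ over plans for $N$. It is also continuous, homogeneous and piecewise linear, and requiring integrality changes it by $O(1)$. Put $g(x)=f(x)-\mathrm{OPT}(Mx)$. A possibly randomized policy with action counts $X_t$ has loss $\mathcal L(T)=\mathbb E\,g(X_T)$.

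**Time horizon.** Under a *heads-up*, $T$ is announced at a time $\hat T\le T-T^{1/2+\epsilon}$ chosen independently of the arrivals. Here $\epsilon\in(0,\frac12)$ is fixed but need not be known.

An *anytime* policy gets no information about $T$. An instance has *anytime rate* $\mathcal R(T)$ if some anytime policy has $\mathcal L(T)=O(\mathcal R(T))$ and every anytime policy has
$$\frac1T\sum_{t=T}^{4T}\mathcal L(t)=\Omega(\mathcal R(T)).$$
For rate 1 we require only the upper bound. The same rate then holds for a geometric horizon of mean $T$.

**Triangulations.** Triangulate the simplex of normalized plans and the simplex of normalized arrival vectors so that $f$ and $\mathrm{OPT}$ are linear on each cell. A piecewise-linear map of compact polyhedra becomes simplicial after subdividing both (Rourke and Sanderson 1972, Theorem 2.14). We thus obtain triangulations $\mathcal X$ and $\mathcal D$ such that $M$ maps vertices to vertices and simplices onto simplices. We identify simplices with their vertex sets.

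Each plan is uniquely a sum $x=\sum_\xi\mu_\xi(x)\xi$ in which the vertices of positive *weight* $\mu_\xi(x)$ form a simplex, the *carrier* of $x$. Likewise $N=\sum_v\lambda_v(N)v$. Weights are Lipschitz, and linear on the cone over each simplex. Say that $\xi$ is *over* $v$ if $M\xi=v$. Then
$$\lambda_v(Mx)=\sum_{\xi\text{ over }v}\mu_\xi(x),\qquad g(x)=\sum_\xi\mu_\xi(x)g(\xi).\tag{1}$$
So $g(x)$ is, up to constant factors, the total weight of non-optimal vertices. Also, the heaviest vertex over $v$ has weight at least $\lambda_v(Mx)/n$.

Let $P$ be the carrier of $p$. A simplex $F\supseteq P$ of $\mathcal D$ is a *chamber*, *wall* or *ridge* if it has codimension 0, 1 or 2. Let $\mathrm{star}(F)$ be the union of the cones over the chambers containing $F$. Let $Q_F$ be the orthogonal projection onto $\mathrm{span}(F)^\perp$, and put
$$\rho_F(N)=|Q_FN|,\qquad d_F(N)=\sum_{v\notin F}\lambda_v(N).$$
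Then $d_F\le K\rho_F$ on $\mathrm{star}(F)$, and $d_P(N_t)\le K|W_t|$. For each wall $F$, fix a linear functional $\gamma_F$ with kernel $\mathrm{span}(F)$.

**Lemma 2.1.** *If $F\supseteq P$ has codimension $j$ and $r\ge1$, then $\mathbb E[\omega_t^4\mathbf 1\{\rho_F(N_t)\le r\}]\le K(r/\sqrt t)^j$.*

Proofs omitted from the main text are in Appendix A.

**Lifts and anchors.** A *lift* $\alpha$ of $F$ is a simplex of $\mathcal X$ consisting of one optimal vertex $\alpha(v)$ over each $v\in F$. It plays the role of an optimal basis. An optimal plan $x$ for $p$ is an *anchor* if its distance to the set of optimal plans for $q$ tends to 0 as $q\to p$.

**Lemma 2.2.** *An anchor exists if and only if some lift of $P$ extends to a lift of each chamber.*

**Branches and the index.** Fix a lift $\tau$ of $P$, and let $S(\tau)$ be the set of actions used by its vertices. A lift of $F\supseteq P$ is *admissible* if it contains $\tau$ and uses only actions in $S(\tau)$. Two admissible lifts of $F$ are *adjacent* if their union is a simplex. A *branch over* $F$ is a connected component of this adjacency graph. If $P\subseteq F\subseteq F'$, each branch over $F'$ restricts into a single branch over $F$.

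Every branch over a chamber is *stable*. Inductively, a branch over $F$ is *stable* if, for each simplex $F'\supset F$ with one more vertex, some stable branch over $F'$ restricts into it.

Let $\iota(\tau)$ be the least codimension of a simplex $F\supseteq P$ with no stable branch, or $\infty$ if there is none. The *index* of the instance is $\iota=\max_\tau\iota(\tau)$.

**Assumption 1 (Regularity).** *For all $q$ near $p$, two plans for $q$ that are joined by a segment of optimal plans use the same actions.*

This does not restrict dual degeneracy. It holds whenever each $q$ has finitely many optimal plans. That in turn holds after adding a generic linear cost to $f$ (Appendix A), although doing so may change the rate. Only Theorem 2.4 uses the assumption.

**Theorem 2.3.** *If an anchor exists, a heads-up allows loss $O(1)$. Otherwise every policy has loss $\Omega(\sqrt T)$, even if it knows $T$ and $p$. Loss $O(\sqrt T)$ is always attainable by an anytime policy.*

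**Theorem 2.4.** *Under Assumption 1, the anytime rate is $\sqrt T$ if $\iota=0$, $T^{1/6}$ if $\iota=1$, $\log T$ if $\iota=2$, and $1$ if $\iota\ge3$. The upper bounds hold without the assumption.*

**Theorem 2.5.** *Let $f$ be convex, and let $S$ be the set of actions used by some optimal plan for $p$. If every $q$ near $p$ has an optimal plan using only $S$, the anytime rate is $1$. Otherwise it is $\sqrt T$.*

In each theorem, one policy depending only on $f$ attains the upper bounds for all $p$.

### The two examples

*Bin packing.* Let $\mathcal J\subset\mathbb Z_+^k$ be the set of nonempty configurations that fit in a bin. As in [BF], an action assigns an item to a configuration, and $f(x)=\sum_{j\in\mathcal J}\max_{\theta:j_\theta>0}x_{\theta j}/j_\theta$. Any sequence of actions can be realized online with at most $f(x)+\#\mathcal J$ bins. By duality,
$$\mathrm{OPT}(N)=\max\{y\cdot N:\ y\ge0,\ \ y\cdot j\le1\ \ \forall j\in\mathcal J\}.\tag{2}$$

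**Theorem 2.6.** *Over all online packing algorithms, the anytime rate is $1$ if (2) has a unique maximizer at $N=p$, and $\sqrt T$ otherwise.*

*Tariffs.* In Example 1.1, the optimal plans near $p$ are $x_+-x_-=iw_0$ for those $i\ge1$ with $w_i\le0$. So the instance is regular. The unique optimal plan for $p$ is an anchor and uses every action.

Take $\mathcal D$ to refine the hyperplanes $w_i=0$, $0\le i\le m$. Branches over $F$ correspond to the optimal plans at a relative interior point of $F$ near $p$. If some $w_i<0$ there, with $i\ge1$, then tariff $i$ gives a stable branch. Otherwise $F$ lies in $\{w_1=\dots=w_m=0\}$, which has codimension $m-1$. If $F$ spans this subspace, then $w_0\ne0$ inside $F$ and the $m$ branches are distinct. Branch $i$ does not extend to a chamber with $w_i>0$, so none is stable. Hence $\iota=m-1$.

## 3 ALGORITHMIC FRAMEWORK

### 3.1 Tracking a target

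After seeing $\theta_t$, each of our policies computes a *target* $Y_t$, which is a plan for $N_t$. It then plays any $a\in\mathcal A_{\theta_t}$ with $X_{t-1,a}<Y_{t,a}$. Such an action exists because $Y_t$ accounts for one more arrival of this type.

The targets depend on $p$ only through $P$. The policy computes them for every possible $P$ in parallel. In period $t$ it follows the target for $\{v:\lambda_v(N_t)>t^{3/4}\}$, or an arbitrary plan if that set is not a possible $P$. From now on, $Y_t$ denotes the target for the true $P$.

Let $\kappa$ be the smallest positive coordinate of a vertex of $\mathcal X$. Put $\eta=\frac{\kappa}{8k}\min_{v\in P}\lambda_v(p)$, and define $\eta_t$ likewise with $N_t/t$ in place of $p$.

Let $\zeta$ be the larger of a large constant and the last time that $|W_t|>t^{2/3}$. Then $\mathbb P[\zeta\ge t]\le Ke^{-ct^{1/3}}$. For $t>\zeta$, the policy identifies $P$ correctly, $N_t\in\mathrm{star}(P)$, and $\eta/2\le\eta_t\le2\eta$. Let
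$$D_T=\max_a\max_{\zeta<u\le T}(Y_{u,a}-Y_{T,a}),$$
with $D_T=0$ if $T\le\zeta$.

**Lemma 3.1.** *$g(X_T)\le g(Y_T)+K(\zeta+D_T)$.*

*Proof.* If $T\le\zeta$, use $g(X_T)\le KT$. Otherwise, considering the last use of action $a$ gives $X_{T,a}\le1+\zeta+D_T+Y_{T,a}$. Since $X_T$ and $Y_T$ have the same total, $|X_T-Y_T|\le2n(1+\zeta+D_T)$. Finally, $g$ is Lipschitz. □

A *rule* $\phi$ assigns to each vertex $v$ of $\mathcal D$ a plan $\phi(v)$ for $v$. It extends by $\phi(N)=\sum_v\lambda_v(N)\phi(v)$. It is *optimal on* $F$ if $\phi(N)$ is optimal throughout the cone over $F$. In that case, for all $N$,
$$g(\phi(N))\le Kd_F(N).\tag{3}$$

For $u>\zeta$, the points $N_u$ and $p$ lie in a common cone. Hence
$$\big|\lambda_v(N_T)-\lambda_v(N_u)-(T-u)\lambda_v(p)\big|\le K|W_T-W_u|,\tag{4}$$
and so every rule satisfies
$$\phi(N_u)_a-\phi(N_T)_a\le K|W_T-W_u|-(T-u)\phi(p)_a.\tag{5}$$
If $Y_t=\phi(N_t)$ for a fixed rule that uses only actions used by $\phi(p)$, then (5) and (W1) give $\mathbb ED_T=O(1)$.

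Given a lift $\tau$ of $P$, fix a rule $\phi_0$ that extends $\tau$ and uses only $S(\tau)$. This is possible because $S(\tau)$ contains an action of every type. Every rule extending $\tau$ is optimal on $P$ and has $\phi(p)_a\ge8k\eta$ for $a\in S(\tau)$. By (3), the target $\phi_0(N_t)$ gives the general $O(\sqrt T)$ bound in Theorem 2.3.

*Proof of Theorem 2.5, upper bound.* For $v\in P$, let $\phi(v)$ be the average of all optimal vertices over $v$. If $v\notin P$ and $P\cup\{v\}$ is a simplex, let $\phi(v)$ be an optimal vertex over $v$ using only $S$. By hypothesis, one lies in the carrier of a suitable optimal plan for $p+\delta v$ with $\delta$ small. For other $v$, take any plan using only $S$.

For $N\in\mathrm{star}(P)$, convexity gives $f(\phi(N))\le\sum_v\lambda_v(N)\mathrm{OPT}(v)=\mathrm{OPT}(N)$. Every optimal plan for $p$ is a combination of optimal vertices over $P$, so $\phi(p)$ has support exactly $S$. Lemma 3.1 now gives uniform loss. □

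### 3.2 With a heads-up

The policy postpones the choice of a chamber until there is just enough time left to carry it out.

*Proof of Theorem 2.3, upper bound.* Take $\tau$ from Lemma 2.2. For each chamber $C$, let $\phi_C$ be a rule extending a lift of $C$ that contains $\tau$. Set $h_t=\infty$ for $t\le\max(\hat T,T/2)$, and $h_t=\eta_t(T-t)$ afterwards.

Let $\sigma$ be the first time that $\lambda_v(N_t)>h_t$ for some $v\notin P$, or $T$ if there is none. At time $\sigma$, choose a chamber $C$ whose cone contains $N_\sigma$, or any chamber if none does. The target is
$$Y_t=\sum_{v\in P}\lambda_v(N_t)\tau(v)+\sum_{v\notin P}\Big[\min\{\lambda_v(N_t),h_t\}\,\phi_0(v)+(\lambda_v(N_t)-h_t)^+\phi_C(v)\Big].$$
It does not involve $C$ before time $\sigma$, and $Y_T=\phi_C(N_T)$.

We may assume $\zeta<T/2$ and $\max_{t\le T}|W_t|\le T^{(1+\epsilon)/2}$, since the complement has probability $o(1/T)$. The formula then holds with $h_t=\eta_t(T-t)$ for all $t>\zeta$, because up to time $\max(\hat T,T/2)$ this value exceeds every $\lambda_v(N_t)$ with $v\notin P$. Moreover,
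$$T-\sigma\le K|W_\sigma|=o(T).\tag{6}$$

Let $\zeta<u\le T$. For $a\in S(\tau)$ we have $Y_{u,a}\le\phi_C(N_u)_a+kh_u$, so (5) gives
$$Y_{u,a}-Y_{T,a}\le K|W_T-W_u|-6k\eta(T-u).$$
For $a\notin S(\tau)$, only the $\phi_C$ terms contribute, and (4) gives $Y_{u,a}-Y_{T,a}\le k(K|W_T-W_u|-h_u)^+$. By (W1), $D_T$ contributes $O(1)$.

By (3), it remains to bound $d_C(N_T)$. The point $N_\sigma+(T-\sigma)p$ lies in the cone over $C$, so $d_C(N_T)\le K|W_T-W_\sigma|$. If $d_C(N_T)>0$, the segment from that point to $N_T$ leaves the cone. It does so through a wall $F\supseteq P$, because the weights on $P$ stay positive.

Put $m_j=2^j\lceil\sqrt T\rceil$, $t_j=T-m_j$ and $\Delta_j=\Delta_{t_j,T}$. For the least $j\ge0$ with $\sigma\ge t_j$, we have $t_j\ge T/2$ and
$$d_C(N_T)\le K\Delta_j\sum_{\text{walls }F}\mathbf 1\{\rho_F(N_{t_j})\le K\Delta_j\}.$$
For this $j$, (6) also gives $1\le K4^{-j}\omega_{t_j}^2(1+\Delta_j/\sqrt T)^2$. Multiply the two bounds and sum over all $j$ with $t_j\ge T/2$. Since $\Delta_j$ is independent of $N_{t_j}$, Lemma 2.1 and (W1) bound the expectation by
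$$K\sum_j4^{-j}\,\mathbb E\Big[(1+\Delta_j/\sqrt T)^2\,\frac{\Delta_j(1+\Delta_j)}{\sqrt T}\Big]\le K\sum_j4^{-j}\frac{m_j}{\sqrt T}=O(1).\qquad\square$$

### 3.3 Without a heads-up

An anytime policy must keep a current choice of chamber and revise it rarely. The next lemma does this without knowledge of $p$.

**Lemma 3.2.** *Let $\pi_t(N)$ be distributions on a finite set, and put $\bar\pi_t(N)=\sum_\theta\frac{N_\theta}{t}\pi_{t-1}(N-e_\theta)$. There is an online randomized process $I_t$ such that, for every $p$ and conditionally on $N_t$, the law of $I_t$ is $\pi_t(N_t)$, and $I_t\ne I_{t-1}$ with probability $\frac12|\pi_t(N_t)-\bar\pi_t(N_t)|$.*

*Proof.* Given $N_t$, the last arrival is $\theta$ with probability $N_{t,\theta}/t$. That arrival is independent of $(N_{t-1},I_{t-1})$. By induction, the law of $I_{t-1}$ given $N_t$ is therefore $\bar\pi_t(N_t)$. Draw $I_t$, given $I_{t-1}$, from a maximal coupling of $\bar\pi_t(N_t)$ and $\pi_t(N_t)$. □

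The weighted mean of the points $N-e_\theta$ is $(1-1/t)N$. So when $\pi$ is invariant under scaling, the switching probability is of second order.

Fix $\tau$ with $\iota(\tau)=\iota\ge1$. Put $b_t=t^{1/3}$ if $\iota=1$, and $b_t=t^{1/4}$ otherwise.

**Pointers.** For each $F\supseteq P$ that is not a chamber, we use Lemma 3.2 to maintain a *pointer* to a simplex $F\cup\{v\}$ with one more vertex. Let $s_{F,t}$ be its switching probability given $N_t$.

Suppose $F$ has codimension at least 2. The images under $Q_F$ of the cones in $\mathrm{star}(F)$ form a complete simplicial fan. Let $O_v$ be the open cone of points with a positive coefficient on $Q_Fv$. These cones cover everything but the origin. Take a smooth partition of unity $(\psi_v)$ subordinate to them and invariant under scaling, and use the probabilities $\psi_v(Q_FN)$. At $Q_FN=0$ use any distribution.

If $N_t\in\mathrm{star}(F)$ and the pointer selects $v$, then $N_t\in\mathrm{star}(F\cup\{v\})$. The second derivatives of $\psi_v$ at $w$ are $O(|w|^{-2})$. Taylor expansion around $(1-1/t)Q_FN_t$ therefore gives
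$$s_{F,t}\le K(1+\rho_F(N_t))^{-2}.\tag{7}$$

Suppose $F$ is a wall. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Select the chamber on the positive side of $\gamma_F$ with probability $\chi(\gamma_F(N)/b_t)$. The same expansion has error $O(b_t^{-2}+1/t)$, and there is no switching far from the wall. So
$$s_{F,t}\le Kb_t^{-2}\,\mathbf 1\{\rho_F(N_t)\le Kb_t\}.\tag{8}$$

**A tree of rules.** Form a rooted tree whose nodes are the chains $P=F_0\subset F_1\subset\dots\subset F_i$ that add one vertex at a time. The *label* of such a node is $F_i$, and edges are unit intervals. Following the pointers from the root leads to a leaf $L_t$. For $t>\zeta$, we have $N_t\in\mathrm{star}(F)$ for the label $F$ of every proper ancestor of $L_t$.

Write $\|\phi-\phi'\|=\max_v|\phi(v)-\phi'(v)|$.

**Lemma 3.3.** *There is a Lipschitz map $z\mapsto\phi^z$ from the tree to rules that extend $\tau$ and use only $S(\tau)$, with the following property. If a node's label $F$ has codimension less than $\iota$, then every rule in its subtree is optimal on $F$.*

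*Proof.* Call such nodes *low*. Their descendants are low too. Working downward, give each low node a stable branch over its label. If its parent is low, choose one that restricts into the parent's branch. The definitions of stability and of $\iota$ allow this.

For an admissible lift $\alpha$, let $\phi_\alpha$ equal $\alpha$ where $\alpha$ is defined and $\phi_0$ elsewhere. A low node gets the rule $\phi_\alpha$ for some $\alpha$ in its branch. Other nodes get $\phi_0$, and we interpolate linearly on the edges to their children.

Consider an edge from a low node, with label $F$ and lift $\alpha$, to a child with lift $\alpha'$. Interpolate linearly along a chain of adjacent lifts from $\alpha$ to $\alpha'|_F$, and then to $\phi_{\alpha'}$. The union of two adjacent lifts is a simplex of optimal vertices, and the last step changes nothing on $F$. So all these rules are optimal on $F$. Rules further down are optimal on simplices that contain $F$. □

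Let $\Lambda\ge1$ be a Lipschitz constant for this map.

> **Algorithm 1.** Start with $z_0$ at the root. In period $t$:
> 1. Update the pointers and find the leaf $L_t$.
> 2. Move from $z_{t-1}$ toward $L_t$ by the distance $\eta_t/[\Lambda(1+d_P(N_t))]$, stopping if $L_t$ is reached. Call the result $z_t$.
> 3. Track the target $Y_t=\phi^{z_t}(N_t)$.

*Proof of Theorem 2.4, upper bounds.* Section 3.1 covers $\iota=0$, so let $\iota\ge1$. We may assume $\zeta<T/2$.

*Tracking error.* Let $\zeta<u<T$ and $E_u=\max_{u\le r\le T}|W_T-W_r|$. By (4), $d_P(N_T)\le\min_{u<r\le T}d_P(N_r)+KE_u$. All the rules agree on $P$ and are within distance 2 of one another. The speed limit thus gives
$$|\phi^{z_T}(N_T)-\phi^{z_u}(N_T)|\le\|\phi^{z_T}-\phi^{z_u}\|\,d_P(N_T)\le2\eta(T-u)+KE_u.$$
With (5), this yields $Y_{u,a}-Y_{T,a}\le KE_u-6\eta(T-u)$ for $a\in S(\tau)$. The other coordinates vanish. By (W1), $D_T$ contributes $O(1)$.

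*Loss at a leaf.* Suppose $z_T=L_T$, with label $C$. If $C=P$, then $g(Y_T)=0$. Otherwise let $F$ be the parent's label. The pointer at $F$ is on the correct side unless $|\gamma_F(N_T)|<b_T$. So (3) gives $g(Y_T)\le Kb_T\mathbf 1\{\rho_F(N_T)\le Kb_T\}$. By Lemma 2.1, this case contributes $O(b_T^2/\sqrt T)$.

*Loss in transit.* Suppose $z_T\ne L_T$. Let $\nu$ be the first node on the path from the root to $L_T$ whose subtree omits $z_T$. Let $u>T/2$ be minimal such that $L_u,\dots,L_T$ all lie in that subtree. Throughout $[u,T]$, the point $z$ moved toward $\nu$ at full speed without reaching it. The tree has bounded diameter, so
$$T-u\le K(1+|W_u|+\Delta_{u,T}).\tag{9}$$

The right side is $O(T^{2/3})$, so minimality puts $L_{u-1}$ outside the subtree of $\nu$. Hence the pointer at some proper ancestor of $\nu$ switched at time $u$. Let $F$ be that ancestor's label. Its subtree contains $z_T$, and $N_T\in\mathrm{star}(F)$. By (3) and Lemma 3.3,
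$$g(Y_T)\le K(H_{F,u}+\Delta_{u,T}),\qquad H_{F,u}=\begin{cases}\rho_F(N_u)&\text{if }\operatorname{codim}F<\iota,\\ |W_u|&\text{otherwise.}\end{cases}$$

Put $\ell_u=1+(T-u)/\sqrt T$. By (9), $1\le K\ell_u^{-3}\omega_u^3(1+\Delta_{u,T}/\sqrt T)^3$. Multiply the bound on $g(Y_T)$ by this, and sum over all pairs $(F,u)$ at which a switch occurs. The variable $\Delta_{u,T}$ is independent of the history through $u$, so by (W1) integrating it out leaves at most $K\ell_u^{-5/2}\omega_u^3(H_{F,u}+T^{1/4})$. Since $\sum_u\ell_u^{-5/2}\le K\sqrt T$, the expected loss in transit is at most
$$K\sum_F\sqrt T\max_{T/2<u\le T}\mathbb E\big[\omega_u^3\,s_{F,u}\,(H_{F,u}+T^{1/4})\big].$$

Summing Lemma 2.1 over dyadic scales shows that $\mathbb E[\omega_u^4(1+\rho_F)^{-2}]$ is $O(1/T)$ in codimension at least 3 and $O(\log T/T)$ in codimension 2. In codimension 2 it also gives $\mathbb E[\omega_u^4(1+\rho_F)^{-1}]=O(T^{-1/2})$. Using (7), (8) and $H_{F,u}\le K\omega_u\sqrt T$, the term for $F$ is bounded as follows.

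| Codimension $j$ of $F$ | If $j<\iota$ | If $j\ge\iota$ |
|---|---|---|
| $1$ | $O(1+T^{1/4}/b_T)$ | $O(\sqrt T/b_T)$ |
| $2$ | $O(1)$ | $O(\log T)$ |
| $\ge3$ | $O(1)$ | $O(1)$ |

Adding $b_T^2/\sqrt T$ and substituting our choice of $b_T$ gives the three claimed bounds. □

## 4 IMPOSSIBILITY RESULTS

Policies in this section may know $p$. For $F\supseteq P$, put $w_F=\sum_{v\in F\setminus P}(v-p)$. If $t\ge T$ and $W_t/\sqrt T$ is close enough to $3w_F$, then $\lambda_v(N_t)\ge2\sqrt T$ for all $v\in F$.

**No anchor.** A policy's early decisions commit it to one lift of $P$ for a long time.

**Lemma 4.1.** *There is $\beta\in(0,1)$ with the following property. If $t$ is large and $|W_t|\le\sqrt t$, then $X_t$ determines vertices $\tau(v)$ over the $v\in P$ that have weight at least $ct$ in $X_r$ for all $r\in[t,(1+3\beta)t]$. Either $\tau$ is a lift of $P$, or $g(X_r)\ge ct$ for all these $r$.*

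*Proof.* Take the heaviest vertex over each $v\in P$. Weights change by $O(1)$ per period, and (1) gives the last claim. □

*Proof of Theorem 2.3, lower bound.* Apply Lemma 4.1 at $t=\lceil T/(1+\beta)\rceil$. Its hypothesis holds with probability at least $c$, and we may suppose that $\tau$ is a lift. By Lemma 2.2, some chamber $C$ has no lift containing $\tau$. By (W2), with conditional probability at least $c$ we have $\lambda_v(N_T)\ge\sqrt T$ for all $v\in C$. The heaviest vertices of $X_T$ over $C\setminus P$ form a simplex together with $\tau$, so one of them is not optimal. By (1), $g(X_T)\ge c\sqrt T$. □

**Irreversible actions.** An action that is useful only for some fluctuations cannot be taken back when they subside.

**Lemma 4.2.** *Let $G_t,U_t\ge0$, with $U_t$ nondecreasing. Suppose that for large $t$:*

*(a) $U_t\le K(G_t+|W_t|)$ always;*

*(b) $\sqrt t\le K(G_t+U_t)$ whenever $W_t/\sqrt t$ lies in a fixed ball of the hyperplane $\sum_\theta w_\theta=0$.*

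*Then $\mathbb EG_t+\mathbb EG_{2t}=\Omega(\sqrt t)$.*

*Proof.* For fixed $\delta>0$, with probability at least $c$ the condition in (b) holds and $|W_{2t}|\le\delta\sqrt t$. On that event $\sqrt t\le K'(G_t+G_{2t}+\delta\sqrt t)$, with $K'$ independent of $\delta$. Take $\delta=1/(2K')$. □

*Proof of Theorem 2.5, lower bound.* Take $G_t=g(X_t)$ and $U_t=\sum_{a\notin S}X_{t,a}$. Every optimal vertex over $P$ uses only $S$, since by convexity it is part of an optimal plan for $p$. So (1) gives (a).

If the theorem's condition fails, then some $v$ with $P\cup\{v\}\in\mathcal D$ has no optimal vertex over it that uses only $S$. Otherwise the rule of Section 3.1 would verify the condition. For this $v$, (1) gives $\lambda_v(N_t)\le K(G_t+U_t)$, which implies (b). □

*Proof of Theorem 2.6.* Let $\Pi$ be the polytope of maximizers in (2) at $p$. Near $p$ we have $\mathrm{OPT}(q)=\max_{y\in\Pi}y\cdot q$.

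If $\Pi$ is a point, then $\mathrm{OPT}$ is linear near $p$. The average of optimal plans for $q$ and $2p-q$ is then optimal for $p$. So both use only $S$, and Theorem 2.5 applies.

Suppose $\dim\Pi\ge1$. Every $y\in\Pi$ is nondecreasing in item size, because raising a larger item's price to that of a smaller item preserves feasibility. So the faces $\Pi\cap\{y_\theta=0\}$ are nested. As $\Pi$ has at least two facets, some facet is not one of these faces.

Take $\bar y$ in the relative interior of that facet and $y^0$ in the relative interior of $\Pi$. A coordinate that vanishes at $\bar y$ vanishes on all of $\Pi$. So for small $\delta>0$, the point $y^1=\bar y+\delta(\bar y-y^0)$ is nonnegative. It lies in the affine hull of $\Pi$ but not in $\Pi$.

Let $\mathcal J^*=\{j\in\mathcal J:y^0\cdot j=1\}$. These constraints are tight on all of $\Pi$, and hence at $y^1$. Fix any online packing algorithm. Call a bin *spoiled* if its contents are not contained in a member of $\mathcal J^*$. The number $U_t$ of spoiled bins never decreases. Summing prices over the bins shows that the number $A_t$ of bins satisfies
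$$A_t\ge y^0\cdot N_t+cU_t,\qquad A_t\ge y^1\cdot N_t-KU_t.$$

Put $G_t=A_t-\mathrm{OPT}(N_t)$. The first inequality gives (a). For (b), choose $w$ with $y^1\cdot w>\max_{y\in\Pi}y\cdot w$. Since $y\cdot p$ is constant on the affine hull of $\Pi$, we may add a multiple of $p$ so that $\sum_\theta w_\theta=0$. For $W_t/\sqrt t$ near $w$, the second inequality gives $G_t\ge c\sqrt t-KU_t$. Lemma 4.2 completes the proof. □

**Unstable chambers, walls and ridges.** Now impose Assumption 1 and fix an anytime policy. Condition on its history through time $T$, with $|W_T|\le\sqrt T$. This event has probability at least $c$. By Lemma 4.1, we may suppose that a lift $\tau$ stays in the carrier of $X_t$ until time $T+3m$, where $m=\lfloor\beta T\rfloor$. All probabilities below are conditional on this history.

Call a vertex *bad* if it is not optimal or uses an action outside $S(\tau)$. For $t\in\mathcal I=[T+m/2,\,T+m]$, put
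$$B_t=\min\Big\{\sqrt T,\ \sum_{\xi\text{ bad}}\mu_\xi(X_t)\Big\}.$$
The next lemma charges bad weight to present or future loss. It is the only use of regularity.

**Lemma 4.3.** *For each fixed $R$ and all $t\in\mathcal I$,*
$$\mathbb E\big[B_t\mathbf 1\{|W_t|\le R\sqrt T\}\big]\le K_R\,\mathbb E\big[g(X_t)+g(X_{t+m})+g(X_{t+2m})\big].$$

*Proof.* Let $\xi,\xi'$ be optimal vertices over the same $v$, lying in a common simplex with $\tau$. Let $x^*=\sum_{v'\in P}\lambda_{v'}(p)\tau(v')$. For small $\delta$, the plans $x^*+\delta\xi$ and $x^*+\delta\xi'$ are joined by a segment of optimal plans. By Assumption 1,
$$\xi\text{ is bad if and only if }\xi'\text{ is bad.}\tag{10}$$
Put $U_r=\sum_{a\notin S(\tau)}X_{r,a}$. Taking $\xi'=\tau(v)$ in (10) shows that $U_r\le K(g(X_r)+|W_r|)$ for $r\in[T,T+3m]$.

Fix a chamber $C$. Given the history through $t$, with $|W_t|\le R\sqrt T$, the following event has probability at least $c$: $\lambda_v(N_{t+m})\ge\sqrt T$ for all $v\in C$, and $|W_{t+2m}|\le\delta\sqrt T$. On this event, consider the heaviest vertices of $X_{t+m}$ over $C\setminus P$.

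* If one is not optimal, then $g(X_{t+m})\ge c\sqrt T$.
* If one uses an action outside $S(\tau)$, then $U_{t+2m}\ge c\sqrt T$. For small $\delta$, this gives $g(X_{t+2m})\ge c\sqrt T$.
* Otherwise (10) shows that no optimal vertex in the carrier is bad. Then $U_t\le U_{t+m}\le Kg(X_{t+m})$.

In all cases $\min(U_t,\sqrt T)\le K(g(X_{t+m})+g(X_{t+2m}))$. Finally, $B_t\le K(g(X_t)+\min(U_t,\sqrt T))$. □

A branch is *occupied* at time $t$ if the carrier of $X_t$ contains one of its lifts. At most one branch over each simplex is occupied, since lifts in a common carrier are adjacent. Changing the occupied branch is expensive.

**Lemma 4.4.** *Let $F\supseteq P$, and let $\rho\le\sqrt T$ be large. Let $J\subseteq\mathcal I$ be an interval of at least $\rho$ periods on which $\lambda_v(N_t)\ge\rho$ for all $v\in F$. Then either $\sum_{t\in J}B_t\ge c\rho^2$, or a single branch over $F$ is occupied throughout $J$.*

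*Proof.* If $B_t\ge\rho/n$ for some $t\in J$, the first alternative follows from $|B_{t+1}-B_t|\le K$. Otherwise, at each $t\in J$ the heaviest vertices over $F\setminus P$ are not bad. With $\tau$ they form an admissible lift. Their weights are at least $\rho/n$, so this lift is still in the carrier at time $t+1$. □

A *$b$-sweep* of a wall $F$ is an interval of $\lceil b^2\rceil$ periods such that $\gamma_F(N_t)\ge b$ for at least a quarter of them and $\gamma_F(N_t)\le-b$ for at least a quarter.

**Lemma 4.5.** *Let $F$ be a wall, and let $\rho\le\sqrt T$ be large. Let $J\subseteq\mathcal I$ be a $\rho^{2/3}$-sweep on which $\lambda_v(N_t)\ge\rho$ for all $v\in F$. If no stable branch over $F$ is occupied during $J$, then $\sum_{t\in J}B_t\ge c\rho^2$.*

*Proof.* Put $b=\rho^{2/3}$. By Lemma 4.4, we may suppose that one unstable branch is occupied throughout. For one of the two chambers $F\cup\{v\}$, none of its lifts extends admissibly. So every vertex over $v$ in the carrier is bad. On a quarter of $J$ we have $\lambda_v(N_t)\ge cb$, and hence $\sum_{t\in J}B_t\ge cb^3=c\rho^2$. □

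**Lemma 4.6.** *For every $\delta>0$ there is $\delta'\in(0,1)$ such that the following holds when $b$ and $\rho/b$ are large. Start at a stopping time with $|\gamma_F(N_t)|\le b/2$. With conditional probability at least $\delta'$, the next $\lfloor\delta'\rho^2\rfloor$ periods contain at least $\delta'\rho/b$ disjoint $b$-sweeps, and $W$ stays within $\delta\rho$ of its starting value. Any smaller positive $\delta'$ also works.*

*Proof of Theorem 2.4, lower bounds.* Fix a large $R$, and put
$$\Sigma=\sum_{t\in\mathcal I}B_t\mathbf 1\{|W_t|\le R\sqrt T\}.$$
Recall that $\iota(\tau)\le\iota$. By Lemma 4.3, it suffices to show that $\mathbb E\Sigma$ is $\Omega(T^{3/2})$, $\Omega(T^{7/6})$ or $\Omega(T\log T)$ when $\iota(\tau)$ is 0, 1 or 2.

*Case $\iota(\tau)=0$.* Some chamber $C$ has no admissible lift. Whenever $\lambda_v(N_t)\ge\sqrt T$ for all $v\in C$, one of the heaviest vertices over $C\setminus P$ is bad, so $B_t\ge\sqrt T/n$. By (W2), $\mathbb E\Sigma\ge cT^{3/2}$.

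*Case $\iota(\tau)=1$.* Some wall $F$ has no stable branch. By (W2), with probability at least $c$, the process $W_t/\sqrt T$ crosses $\mathrm{span}(F)$ close to $3w_F$ during the first half of $\mathcal I$. Apply Lemma 4.6 at the first such crossing, with $\rho=\sqrt T$, $b=T^{1/3}$ and $\delta,\delta'$ small. With probability at least $c$, we obtain $cT^{1/6}$ disjoint sweeps to which Lemma 4.5 applies. Each adds $cT$ to $\Sigma$.

*Case $\iota(\tau)=2$.* Some ridge $G$ has no stable branch. Fix a unit vector $e$ in the plane $\mathrm{span}(G)^\perp$. For each wall $G\cup\{v\}$, fix a path in this plane that starts at $e$, avoids the origin, and crosses the ray through $Q_Gv$ at $3Q_Gv$. Let $\delta$ be small relative to these paths.

Let $\rho\in[T^{3/7},T^{4/9}]$ be a power of 2, and split $\mathcal I$ into blocks of $2\rho^2$ periods. Call a block *ready* if at its start
$$|Q_GN_t/\rho-e|\le\delta\qquad\text{and}\qquad|W_t/\sqrt T-3w_G|\le\delta.$$
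At least $c\rho^2T^{(k-3)/2}$ possible values of $N_t$ meet these conditions. By (W3), each block is ready with probability at least $c\rho^2/T$.

At the start of a ready block, choose a wall $F=G\cup\{v\}$ as follows. If a branch over $G$ is occupied, it is unstable, and we choose $F$ so that no stable branch over $F$ restricts into it. Otherwise we choose any $F$.

By (W2), with conditional probability at least $c$, the process $Q_GN_t/\rho$ follows the path for $F$ up to its crossing within $\rho^2$ periods, while $W$ moves by $O(\rho)$. Apply Lemma 4.6 at the crossing, with $b=\rho^{2/3}$. With conditional probability at least $c$, the block thus has an initial interval $J$ of length at least $c\rho^2\ge\sqrt T$ such that:

* throughout $J$, we have $c\rho\le\rho_G(N_t)\le K\rho$, $|W_t|\le R\sqrt T$, and $\lambda_{v'}(N_t)\ge\sqrt T$ for all $v'\in G$;
* $J$ contains $c\rho^{1/3}$ disjoint $\rho^{2/3}$-sweeps of $F$, on which $\lambda_v(N_t)\ge\rho$.

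Apply Lemma 4.4 to $G$ and $J$, with $\sqrt T$ in place of $\rho$. Either $\sum_{t\in J}B_t\ge cT$, or the initial branch over $G$ is occupied throughout $J$. In the second case no stable branch over $F$ is occupied, so Lemma 4.5 gives
$$\sum_{t\in J}B_t\ge c\rho^{1/3}\rho^2\ge cT.$$

There are at least $cT/\rho^2$ blocks. So the periods with $c\rho\le\rho_G(N_t)\le K\rho$ contribute at least $cT$ to $\mathbb E\Sigma$. There are $\Omega(\log T)$ values of $\rho$, and each period is counted for $O(1)$ of them. Hence $\mathbb E\Sigma\ge cT\log T$. □

**No regularity.** Some hypothesis such as Assumption 1 is needed for the list of anytime rates to be finite.

**Proposition 1.** *For every $k\ge3$ there is an instance with $k$ types and anytime rate $T^{1/(2k+2)}$.*

We leave open the classification of anytime rates for instances that are neither regular nor convex.

## REFERENCES

[BF] Banerjee S, Freund D. Good prophets know when the end is near. Statement numbers refer to the manuscript version.

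Arlotto A, Gurvich I (2019) Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*.

Bartók G, Foster DP, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*.

Bumpensanti P, Wang H (2020) A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*.

Courcoubetis C, Weber R (1986) Necessary and sufficient conditions for stability of a bin-packing system. *Journal of Applied Probability*.

Csirik J, Johnson DS, Kenyon C, Orlin JB, Shor PW, Weber RR (2006) On the sum-of-squares algorithm for bin packing. *Journal of the ACM*.

Diaconis P, Fill JA (1990) Strong stationary times via a new form of duality. *Annals of Probability*.

Dixit A (1991) Analytical approximations in models of hysteresis. *Review of Economic Studies*.

Geulen S, Vöcking B, Winkler M (2010) Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.

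Gupta V (2024) Greedy algorithm for multiway matching with bounded regret. *Operations Research*.

Gupta V, Radovanović A (2020) Interior-point-based online stochastic bin packing. *Operations Research*.

Jasin S, Kumar S (2012) A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*.

Kerimov S, Ashlagi I, Gurvich I (2024) Dynamic matching: characterizing and achieving constant regret. *Management Science*.

Kinoshita S (1952) On essential components of the set of fixed points. *Osaka Mathematical Journal*.

Li M, Zhang J (2026) A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Rourke CP, Sanderson BJ (1972) *Introduction to Piecewise-Linear Topology* (Springer).

Vera A, Banerjee S (2021) The Bayesian prophet: a low-regret framework for online decision making. *Management Science*.

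Wei Y, Xu J, Yu SH (2023) Constant regret primal-dual policy for multi-way dynamic matching. *ACM SIGMETRICS*.

## A OMITTED PROOFS

### A.1 Preliminaries

*Proof of Lemma 2.1.* Since $Q_Fp=0$, the map $Q_F$ has rank $j$ on the hyperplane $\sum_\theta w_\theta=0$. So at most $Kr^j(i\sqrt t)^{k-1-j}$ possible values of $N_t$ have $\rho_F\le r$ and $i\le\omega_t<i+1$. By (W3), each has probability at most $Kt^{-(k-1)/2}e^{-c(i-1)^2}$. Multiply by $(i+1)^4$ and sum over $i\ge1$. □

*Proof of Lemma 2.2.* Let $x$ be an anchor. By (1), its carrier contains a lift $\tau$ of $P$. Given a chamber $C$, let $q\to p$ through the interior of its cone. An optimal plan for $q$ close enough to $x$ has a carrier that contains $\tau$ and maps onto $C$. That carrier contains a lift of $C$ extending $\tau$.

Conversely, each $q$ near $p$ lies in the cone over some chamber. A lift $\alpha\supseteq\tau$ of that chamber gives the optimal plan $\sum_v\lambda_v(q)\alpha(v)$. This is within $K|q-p|$ of $\sum_v\lambda_v(p)\tau(v)$. □

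*Generic costs are regular.* Partition $\mathbb R_+^n$ into finitely many relatively open polyhedral cones on which $f$ is linear. Suppose one such cone $Z$ contains two minimizers of $f(x)+h\cdot x$ among the plans for some $N$. Then this function, which is linear on $Z$, is constant along the nonzero subspace $\mathrm{span}(Z)\cap\ker M$. That confines $h$ to a proper affine subspace. Outside finitely many such subspaces, every $N$ has finitely many optimal plans. □

### A.2 Proofs for Section 4

*Proof of Lemma 4.6.* Split the $\lfloor\delta'\rho^2\rfloor$ periods into $r$ full blocks of length $\lceil b^2\rceil$. Let $E_i$ be the event that block $i$ starts from $|\gamma_F|\le b$ and is a sweep. The process $\gamma_F(N_t)$ is a centered, nondegenerate random walk with bounded steps. For large $b$, the Berry–Esseen theorem and (W2) give
$$c/\sqrt i\le\mathbb P[E_i]\le K/\sqrt i,\qquad\mathbb P[E_j\mid E_i]\le K/\sqrt{j-i}\quad(j>i).$$
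The number of these events that occur has mean at least $c\sqrt r$ and second moment at most $Kr$. By the Paley–Zygmund inequality, it is at least $c_0\sqrt{\delta'}\rho/b$ with probability at least $c_0$, where $c_0$ does not depend on $\delta'$. By (W1), $W$ moves by more than $\delta\rho$ with probability at most $K\delta'/\delta^2$. Every sufficiently small $\delta'$ therefore works. □

*Proof of Proposition 1.* Take $k$ equally likely types $0,\dots,k-1$, and define $w_0,w_1,w_2$ as in Example 1.1 with $m=2$. Thus $w_2=-w_1$. Type 0 has three actions, with counts $x_+,x_-,y$, and each other type has one. With $N=Mx$, let
$$f=\min_{i=1,2}\big\{(w_i-y)^++|x_+-x_--iw_0|\big\}+\Big(y-\big|N-|N|p\big|\Big)^+.$$
Near $p$ we have $\mathrm{OPT}=0$. Put $b_t=t^{k/(2k+2)}$ and $b=b_T$. Then $b^3\ge T$ and
$$\sqrt T/b=b\,(b/\sqrt T)^{k-1}=T^{1/(2k+2)}.$$

*Upper bound.* Maintain one pointer $I_t\in\{1,2\}$ with $\mathbb P[I_t=2\mid N_t]=\chi(w_1/b_t)$. Move $z_t\in[1,2]$ toward $I_t$ at speed $c/(1+|W_t|)$, with $c$ small. Track the target with $y=b_t$ and $x_+-x_-=z_tw_0$ whenever it is feasible, as it is for $t>\zeta$.

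Since $b_t$ increases with slope tending to 0, the tracking argument of Section 3.3 gives $\mathbb ED_T=O(1)$. The first term of $f(Y_T)$ vanishes if $z_T=I_T$, and is at most $K|W_T|$ otherwise. The transit estimate for a wall bounds its expectation by $K\sqrt T/b$. The second term has expectation at most $b\,\mathbb P[|W_T|\le b]\le Kb(b/\sqrt T)^{k-1}$.

*Lower bound.* By (W2) and Lemma 4.6 applied to $w_1$, the following has probability at least $c$: $|W_t|\le R\sqrt T$ on $[T,2T]$, and this interval contains $c\sqrt T/b$ disjoint $2b$-sweeps of $w_1$ on which $w_0\ge\sqrt T$. On this event there are two cases.

Suppose $y\le b$ at time $2T$. If at some time in a sweep $x_+-x_-$ is at least $\sqrt T/4$ from both $w_0$ and $2w_0$, then $g$ sums to at least $cT$ over that sweep, by Lipschitz continuity. Otherwise $x_+-x_-$ stays near the same $iw_0$ throughout the sweep. Then $g\ge b$ for at least $b^2$ periods, for a total of at least $T$. In this case $\sum_{t=T}^{2T}g(X_t)\ge cT\sqrt T/b$.

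Suppose $y>b$ at time $2T$. For each $t\in[3T,4T]$, we have $g(X_t)\ge b/2$ whenever $|W_t|\le b/2$. By (W3), this has conditional probability at least $c(b/\sqrt T)^{k-1}$.

In both cases the average loss over $[T,4T]$ is $\Omega(T^{1/(2k+2)})$. □
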